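# A Short Proof of the Failure of Invariant Learning on Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Wang, Wang and Ying (2024) state that, under a structural causal model (SCM) on graphs, the IRMv1 and VREx objectives have non-unique solutions, some of which use spurious features. We prove this by comparing two predictors. The proof never expands a penalty or solves a stationarity equation, and it gives more: for every penalty weight, *every global minimizer* uses the spurious feature. VREx needs environments of equal size or a loss averaged over nodes, and we show that this condition cannot simply be dropped. The appendix of the original paper also states versions in which the penalty is minimized alone. We show that these are false without further hypotheses, and we give short proofs of corrected versions under both concept and covariate shift.

## 1 Introduction

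Out-of-distribution (OOD) generalization requires a model to avoid features whose relation to the label changes between environments. IRMv1 [1] and VREx [2] pursue this goal by adding an invariance penalty to the training risk. The main theorem of Wang et al. [3, Theorem 2.3] says that both can fail for a linear graph neural network (GNN). Their argument expands the gradient of each quartic penalty and inspects the resulting cubic systems, with a separate calculation for each method. This leads us to ask:

> *How much calculation does the failure really need?*

Very little is needed. Among predictors that ignore the spurious feature, the causal predictor is best for both the risk and the penalty. Adding $t$ times the spurious feature lowers the risk to first order in $t$, but raises the penalty only to second order. Our contributions are as follows.

1. We prove the main theorem for the objectives defined in [3, Eq. (1)], with the squared loss used in that paper's analysis. One argument covers both methods, arbitrary graphs, and optimization over all GNN parameters (Section 2.2).
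2. We give a counterexample to the penalty-only statements in the appendices of [3], read as claims about every instance of the SCM (Section 3.1).
3. We prove corrected penalty-only statements when the GNN aggregates to the wrong depth (Section 3.2).

Earlier work, including the origins of the ideas we use, is discussed in Appendix A. Appendix B contains the full proofs, which use no result of [3].

## 2 Revisiting Invariant Learning on Graphs

### 2.1 The Data Model and the Objectives

**Data.** An environment $e$ specifies an undirected graph on $N^e$ nodes and two vectors $X_1^e,\epsilon^e\in\mathbb R^{N^e}$. With adjacency matrix $A^e$ and degree matrix $D^e$, put
$$\tilde A_e=(D^e+I)^{-1/2}(A^e+I)(D^e+I)^{-1/2}.$$
This matrix is symmetric and has nonnegative entries and a positive diagonal. Its eigenvalues lie in $(-1,1]$ and include $1$. For integers $k,m\ge1$, the SCM of [3] is
$$Y^e=y_e+n_1,\qquad y_e=\tilde A_e^kX_1^e,\qquad X_2^e=B_eY^e+n_2+\epsilon^e. \tag{1}$$
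Here $B_e=\tilde A_e^m$ under **concept shift** and $B_e=0$ under **covariate shift**. The noises $n_1,n_2$ are standard Gaussian vectors, independent of each other and of $e$.

We write $\mathbb E_n$ for expectation over the noise and $\mathbb E_e$ for expectation over training environments. So that the objectives are finite, $N^e$, $\|X_1^e\|$ and $\|\epsilon^e\|$ are assumed to have finite fourth moments.

**Network.** The GNN has one branch for each feature. A branch applies $d$ aggregation steps and then an output weight, $\theta_1$ or $\theta_2$. Each step is linear in two scalar weights $(a,b)$. The calculations in [3] evaluate $(1,1)$ as $\tilde A_e$ and $(0,1)$ as $I$, so a step is $a\tilde A_e+(b-a)I$. The network therefore computes
$$f=p(\tilde A_e)X_1^e+q(\tilde A_e)X_2^e,\qquad p,q\in\mathcal P, \tag{2}$$
where $\mathcal P$ is the set of products of $d$ real polynomials of degree at most one. As in [3], the network is deep enough to express $y_e$, that is, $d\ge k$.

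We say that the network **uses the spurious feature** if $q(\tilde A_e)\ne0$ with positive probability. This implies $\theta_2\neq0$, and it also excludes the vacuous case in which a lower layer erases $X_2^e$. Such a network has unbounded risk as $\epsilon^e$ ranges over test environments.

**Objectives.** Let
$$R_e=\mathbb E_n\|f-Y^e\|^2,\qquad g_e=\tfrac12\,\partial_w\big|_{w=1}\mathbb E_n\|wf-Y^e\|^2=\mathbb E_n\langle f,f-Y^e\rangle .$$
For a weight $\beta\ge0$, the two objectives are
$$J=\mathbb E_e[R_e]+\beta P,\qquad P_{\rm IRM}=4\,\mathbb E_e[g_e^2],\qquad P_{\rm VREx}=\operatorname{Var}_e[R_e]. \tag{3}$$
*Averaging the loss over nodes* means dividing $R_e$ and $g_e$ by $N^e$.

### 2.2 Failure of IRMv1 and VREx

**Theorem 2.1 (Every solution uses the spurious feature).** *Consider the SCM (1) under concept shift, and let $\beta\ge0$. For VREx, suppose that $N^e$ is constant or that the loss is averaged over nodes. Then each objective in (3) has infinitely many global minimizers over the GNN parameters, and all of them use the spurious feature. In particular, all have $\theta_2\ne0$.*

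**The idea.** A network that ignores $X_2^e$ cannot predict the label noise $n_1$, so its objective is at least $\mathbb E_e[N^e]$. But $X_2^e$ contains $\tilde A_e^mn_1$, and the predictor $y_e+tX_2^e$ has objective
$$\mathbb E_e[N^e]-2t\,\mathbb E_e[\operatorname{tr}\tilde A_e^m]+O(t^2).$$
The trace is positive, so a small $t>0$ does strictly better. The proof is in Appendix B.1.

**Remark.** The theorem needs neither the stability assumption of [3] nor its conditions on the mean, variance and independence of $\epsilon^e$. Some size condition is needed for VREx. With a summed loss, VREx penalizes even the causal predictor for differences in graph size, and the conclusion can fail (Appendix B.4).

## 3 Minimizing the Penalty Alone

The formal statements in [3] (Theorems G.2 and G.3, and Propositions B.2 and B.3 for covariate shift) discard the risk term. They also fix the lower layers so that, for some depth $s\geq 1$,
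$$f=\theta_1u_e+\theta_2X_2^e,\qquad u_e=\tilde A_e^sX_1^e. \tag{4}$$
They assert that $P_{\rm VREx}$ has solutions with $\theta_2\neq0$, and that for some $s\ne k$, minimizing $P_{\rm IRM}$ does not lead to $\theta_2=0$. Their proofs treat stationary points as solutions and leave aside the zero predictor.

### 3.1 A Hypothesis Is Needed

**Proposition 3.1 (The penalties can succeed, proof in Appendix B.2).** *Under either shift, let all environments share one graph and one vector $X_1$. Let $\epsilon^e\sim\mathcal N(0,\sigma^2I)$ with $2\sigma>\|By\|$. Then no stationary point of $P_{\rm VREx}$, and no global minimizer of $P_{\rm IRM}$, uses the spurious feature. This holds whether the lower layers are fixed or trained.*

For example, take a single edge, $X_1=(1,1)^\top$ and $\sigma=1$. This instance meets the assumptions of [3]. At every depth $s$, VREx has no spurious stationary point, and the invariant solution $(\theta_1,\theta_2)=(1,0)$ has zero IRMv1 penalty. Thus the four statements do not hold for every instance.

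The cubic system printed in [3, Theorem G.2] also fails here. It has the root $(21/4,-7/4)$, which by Proposition 3.1 is not stationary. We therefore do not attempt to recover that system.

### 3.2 Failure at the Wrong Depth

The mechanism proposed in [3] is that a wrong depth $s\neq k$ fits different environments differently. We state this as a hypothesis. Consider $K\ge2$ training environments, with positive probabilities $\pi_1,\dots,\pi_K$, arbitrary sizes, and the summed loss.

**Assumption 3.2 (Visible depth mismatch).**

1. The vectors $u_e$ and $y_e$ are linearly independent for each $e$.
2. Neither $\|u_e\|^2$ nor $\langle u_e,y_e\rangle/\|u_e\|^2$ is constant in $e$.
3. If $K\ge3$, there is no $t\in\mathbb R$ for which $\|tu_e-y_e\|^2+N^e$ is constant in $e$.

The assumption is generic. If $s\neq k$ and no training graph is a disjoint union of cliques, it holds for almost every $(X_1^e)_{e\le K}$ (Appendix B.4). Throughout, "almost every" refers to Lebesgue measure.

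**Theorem 3.3 (Both penalties fail at the wrong depth).** *Fix the lower layers as in (4), and suppose Assumption 3.2 holds. Under either shift, for almost every $(\epsilon^e)_{e\le K}$, the penalties have the following properties as functions of $(\theta_1,\theta_2)$.*

*(a) $P_{\rm VREx}$ has a global minimizer with $\theta_2\neq0$. If $K\ge3$, all its global minimizers have $\theta_2\ne0$. If $K=2$, every zero $(t,0)$ is accompanied by a zero $(t,\theta_2)$ with $\theta_2\ne0$.*

*(b) The origin is the only stationary point of $P_{\rm IRM}$ with $\theta_2=0$. If $K=2$, then $P_{\rm IRM}$ vanishes both at the origin and at a point with $\theta_2\ne0$.*

In particular, the conclusions hold almost surely when the $K$ shifts are drawn independently from Gaussian laws. A zero of a penalty is a global minimizer over the lower layers as well.

**The idea.** On the axis $\theta_2=0$, the penalty does not depend on $\epsilon$, so the candidate solutions there can be chosen before $\epsilon$ is revealed. At a candidate with positive penalty, the derivative in $\theta_2$ is a nonconstant affine function of $\epsilon$. It is therefore almost never zero. The proof is in Appendix B.3.

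## 4 Conclusion

The main theorem of [3] follows from a comparison between a first-order gain and a second-order cost. Its penalty-only variants need an extra hypothesis. Under a generic form of depth mismatch, corrected versions follow from the fact that a hyperplane has measure zero.

## Appendix A: Additional Related Works

**Invariant learning on graphs.** The closest work is [3], from which we take the model and the statement. We know of no other proof of its main theorem. That paper also observes that the environment-dependent ratio in Assumption 3.2(2) obstructs an invariant zero of the IRMv1 penalty.

The model extends a one-hop example of Wu et al. [4], who average the loss over nodes. Their Propositions 1 and 2 state that plain risk minimization uses the spurious feature in that example, while the variance penalty alone does not. Theorem 2.1 and Proposition 3.1 are in the same spirit.

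**Finite penalty weights.** The principle behind Theorem 2.1 is classical: a quadratic penalty has zero gradient on its constraint set, so it is generally inexact at finite weight [8, Chapter 17]. Kamath et al. [5] trace the dependence of IRMv1 on its weight in a two-bit model. Wang, He and Cui [7] use low-order expansions to show that certain penalties leave a residual shortcut at finite strength. Our contribution is to apply this principle to obtain a global statement for the graph model.

**Zero sets of the penalties.** Arjovsky et al. [1] describe the IRMv1 constraints for squared loss as ellipsoids, and Kamath et al. [5] exhibit non-invariant points in their intersection. The two-environment argument for Theorem 3.3(b) uses this picture. Krueger et al. [2] analyze equality of risks through quadratic equations and identify the need for equal noise levels, which corresponds to our size condition. Rosenfeld et al. [6] prove failures of both methods in a latent Gaussian classification model.

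## Appendix B: Proofs of the Theoretical Results

### B.1 Proof of Theorem 2.1

We use the summed loss. For the averaged loss, divide each environment's terms by $N^e$. The baseline risk $N^e$ then becomes the constant $1$, and the argument is unchanged.

**Every minimizer uses the spurious feature.** If a network does not use it, then $f$ is a function of $e$ alone. Hence $R_e=\|f-y_e\|^2+N^e$, and
$$J\ge\mathbb E_e[N^e]. \tag{5}$$
Now take $f=y_e+tX_2^e$, which is (2) with $p(x)=x^k$ and $q(x)=t$. Since $f-Y^e=tX_2^e-n_1$ and $\mathbb E_n\langle X_2^e,n_1\rangle=\operatorname{tr}\tilde A_e^m$,
$$R_e=N^e-2t\operatorname{tr}\tilde A_e^m+t^2\,\mathbb E_n\|X_2^e\|^2 .$$
Both $R_e-N^e$ and $g_e$ are polynomials in $t$ that vanish at $t=0$, and their coefficients are square-integrable in $e$. So both penalties are $O(t^2)$. For VREx this uses that $N^e$ is constant. Therefore
$$J=\mathbb E_e[N^e]-2t\,\mathbb E_e[\operatorname{tr}\tilde A_e^m]+O(t^2).$$
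The trace is positive because $\tilde A_e$ has nonnegative entries and a positive diagonal. For small $t>0$, this value is below the bound (5).

**Minimizers are not unique.** Multiply $\theta_2$ by any $c\ne0$, and divide both weights of one step in its branch by $c$. This changes the parameters but not $f$.

**A minimizer exists.** For $i=1,2$, let $T_i$ send a polynomial $r$ of degree at most $d$ to $r(\tilde A_e)X_i^e$, regarded as an element of $L^2$ over $(e,n_1,n_2)$. Let $H_i$ be the image of $T_i$. The sum $H_1+H_2$ is direct, because every nonzero element of $H_2$ depends on $n_2$. On this finite-dimensional space, $J$ is continuous and satisfies $J(f)\ge\|f-Y\|_{L^2}^2$. It thus suffices to show that each $T_i\mathcal P$ is closed.

The set $\mathcal P$ is closed, since it is the cone over the products of $d$ unit-norm factors, and these form a compact set not containing $0$. This settles the case in which $T_i$ is injective.

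Otherwise, take a nonzero polynomial in $\ker T_i$, and let $h$ be the monic polynomial with the same real roots, each simple. As $\tilde A_e$ is symmetric, $h(\tilde A_e)X_i^e=0$ almost surely. Every polynomial of degree at most $d$ then has the same image as $r+Ch$, where $r$ is its remainder modulo $h$ and $C$ is arbitrary. For large $C$, the polynomial $r+Ch$ has $\deg h$ real roots, so it lies in $\mathcal P$. Thus $T_i\mathcal P=H_i$, which is closed. ∎

### B.2 Proof of Proposition 3.1

Suppose $M=q(\tilde A)\neq0$. Put $v=By$ and $r=p(\tilde A)X_1+Mv-y$. Up to a constant independent of $e$, we have $R_e=\|r+M\epsilon^e\|^2$. The variance of this Gaussian quadratic is
$$P_{\rm VREx}=4\sigma^2\|Mr\|^2+2\sigma^4\|M^2\|_F^2 .$$
The operator $\theta_2\partial_{\theta_2}$ sends $M$ to $M$ and $r$ to $Mv$. Using $\langle a,a+b\rangle\ge-\|b\|^2/4$, we obtain
$$\theta_2\,\partial_{\theta_2}P_{\rm VREx}=8\sigma^2\langle Mr,Mr+M^2v\rangle+8\sigma^4\|M^2\|_F^2\ \ge\ 8\sigma^2\Big(\sigma^2-\tfrac14\|v\|^2\Big)\|M^2\|_F^2>0 .$$
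So the point is not stationary.

For IRMv1, $g_e$ is a polynomial in $\epsilon^e$ with leading part $\|M\epsilon^e\|^2$, so $P_{\rm IRM}>0$. The zero predictor has $P_{\rm IRM}=0$, so the point is not a global minimizer. ∎

### B.3 Proof of Theorem 3.3

Put $z_e=B_ey_e+\epsilon^e$, $\tau_e=\operatorname{tr}B_e$ and $\kappa_e=\|B_e\|_F^2+N^e$. Since $z=(z_e)_e$ is a translate of $\epsilon$, we may argue for almost every $z$. Define
$$Q_e=\mathbb E_n\|f\|^2=\|\theta_1u_e+\theta_2z_e\|^2+\kappa_e\theta_2^2,\qquad \ell_e=\mathbb E_n\langle f,Y^e\rangle=\langle\theta_1u_e+\theta_2z_e,y_e\rangle+\tau_e\theta_2 .$$
Then $Q_e$ is positive definite, $g_e=Q_e-\ell_e$, and $R_e=Q_e-2\ell_e+\|y_e\|^2+N^e$. On the axis $\theta_2=0$, none of these depends on $z$.

**Lemma B.1.** *Let $P$ be either penalty, and fix $t$ with $P(t,0)>0$. Then $\partial_{\theta_2}P(t,0)\ne0$ for almost every $z$.*

*Proof.* At $(t,0)$, with $\bar R=\sum_e\pi_eR_e$,
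$$\partial_{\theta_2}P_{\rm VREx}=4\sum_e\pi_e(R_e-\bar R)\big(\langle tu_e-y_e,z_e\rangle-\tau_e\big),$$
$$\partial_{\theta_2}P_{\rm IRM}=8\sum_e\pi_e\,g_e\big(\langle 2tu_e-y_e,z_e\rangle-\tau_e\big).$$
Since $P(t,0)>0$, some multiplier $R_e-\bar R$, respectively $g_e$, is nonzero. The vectors $tu_e-y_e$ and $2tu_e-y_e$ are nonzero by Assumption 3.2(1). So the derivative is a nonconstant affine function of $z$. ∎

**Part (a).** Choose a minimizer $t$ of the nonnegative polynomial $P_{\rm VREx}(\cdot,0)$, independently of $z$. If the minimum is positive, Lemma B.1 shows that, for almost every $z$, some point off the axis is better than every point on it. For $K\ge3$, Assumption 3.2(3) puts us in this case.

If the minimum is zero, then $K=2$, and there are at most two zeros $(t,0)$ by Assumption 3.2(2). For each of them,
$$(R_1-R_2)(t,\theta_2)=a\theta_2^2+b\theta_2 .$$
Here $a=\|z_1\|^2+\kappa_1-\|z_2\|^2-\kappa_2$, and $b$ is a nonconstant affine function of $z$. Both are nonzero for almost every $z$, and $\theta_2=-b/a$ gives the required zero.

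It remains to check that the minimum over the plane is attained.

- If $K=2$, then $P_{\rm VREx}=\pi_1\pi_2(R_1-R_2)^2$. The quadratic $R_1-R_2$ either has a zero or has constant sign, and a nonnegative quadratic attains its infimum.
- If $K\ge3$, the quartic part of $P_{\rm VREx}$ is $\operatorname{Var}_e[Q_e]$. Number the environments so that $\|u_1\|\ne\|u_2\|$. Then the quartic part is positive at $(1,0)$. Given $z_1,z_2$, at most two values of $x$ satisfy $Q_1(x,1)=Q_2(x,1)$. For each, the equation $Q_3(x,1)=Q_1(x,1)$ confines $z_3$ to a sphere. So for almost every $z$, the quartic part is positive away from the origin, and $P_{\rm VREx}$ is coercive.

**Part (b).** On the axis,
$$P_{\rm IRM}(t,0)=4t^2\sum_e\pi_e\big(t\|u_e\|^2-\langle u_e,y_e\rangle\big)^2 .$$
This quartic has at most three critical points, and it is positive for $t\neq0$ by Assumption 3.2(2). For almost every $z$, Lemma B.1 rules out each nonzero critical point. The origin has zero penalty, so it is stationary.

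Now let $K=2$. The polynomial $(\ell_1Q_2-\ell_2Q_1)(x,1)$ is a cubic in $x$, because its leading coefficient
$$\langle u_1,y_1\rangle\|u_2\|^2-\langle u_2,y_2\rangle\|u_1\|^2$$
is nonzero by Assumption 3.2(2). Let $x$ be a real root, and let $\lambda$ be the common value of $\ell_e(x,1)/Q_e(x,1)$. For both environments,
$$g_e(\lambda x,\lambda)=\lambda^2Q_e(x,1)-\lambda\ell_e(x,1)=0 .$$
If $\lambda=0$, the linear forms $\ell_1,\ell_2$ both vanish at $(x,1)$. Their determinant
$$\langle u_1,y_1\rangle\big(\langle z_2,y_2\rangle+\tau_2\big)-\langle u_2,y_2\rangle\big(\langle z_1,y_1\rangle+\tau_1\big)$$
is then zero. This determinant is a nonconstant affine function of $z$, since both $y_e$ are nonzero and some $\langle u_e,y_e\rangle$ is nonzero. Hence $\lambda\ne0$ for almost every $z$. ∎

### B.4 Discussion of the Hypotheses

Neither argument in this subsection is needed for the proofs above.

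**The size condition in Theorem 2.1.** Let the graph be two isolated nodes or a triangle, each with probability $1/2$. Take $X_1^e=0$, $\epsilon^e\sim\mathcal N(0,\sigma^2I)$ with $\sigma>0$, the summed loss, and $\beta=3$. Writing $\Delta_e=R_e-N^e$, the VREx objective satisfies
$$J(f)-J(0)=\mathbb E_e[w_e\Delta_e]+3\operatorname{Var}_e[\Delta_e],\qquad w_e=1+6\big(N^e-\tfrac52\big)\in\{-2,4\}.$$
After averaging over $\epsilon^e$, each eigenvalue $\lambda$ of $\tilde A_e$ contributes
$$\psi(\lambda)=(q(\lambda)\lambda^m-1)^2-1+(1+\sigma^2)q(\lambda)^2$$
to $\Delta_e$. The two spectra are $\{1,1\}$ and $\{1,0,0\}$, so $\mathbb E_e[w_e\Delta_e]=4\psi(0)\ge0$. If $f$ uses the spurious feature, then $\operatorname{Var}_e[\Delta_e]>0$. Hence no minimizer uses it.

**Genericity of Assumption 3.2.** Let $s\neq k$. If $\tilde A_e$ has only the eigenvalues $0$ and $1$, then $\tilde A_e^2=\tilde A_e$, so the graph is a disjoint union of cliques. Otherwise it has the eigenvalue $1$ and an eigenvalue $\lambda$ with $0<|\lambda|<1$. In particular, $\lambda^s\neq\lambda^k$. We use Fubini's theorem and the fact that a nonzero polynomial vanishes only on a null set.

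1. When $X_1^e$ is the sum of eigenvectors for $1$ and $\lambda$, the vectors $u_e,y_e$ are independent. So their Gram determinant is a nonzero polynomial in $X_1^e$.
2. The polynomial $\|u_e\|^2$ is nonconstant. So is the rational function $\langle u_e,y_e\rangle/\|u_e\|^2$, which equals $1$ and $\lambda^{k-s}$ at the two eigenvectors. Their level sets are therefore null.
3. Given $X_1^1,X_1^2$ with $\|u_1\|\neq\|u_2\|$, at most two values of $t$ equalize the first two expressions. For each, the third expression is a nonconstant polynomial in $X_1^3$, because $t\tilde A_3^s-\tilde A_3^k\ne0$.

## Appendix C: Limitations

Theorem 2.1 concerns a finite penalty weight under concept shift. It also holds for edgeless graphs, so the failure it describes is not caused by message passing. The effect specific to graphs appears in Theorem 3.3.

Theorem 3.3 corrects the penalty-only statements of [3]. It does not prove them as printed, which Proposition 3.1 shows to be impossible. It treats finitely many environments and generic shifts, so the moment conditions of [3] apply to the law from which the shifts are drawn, rather than to their averages over the $K$ environments. When the minimum penalty is positive, we do not claim stationarity in the lower layers. For $K\ge3$, part (b) excludes every nonzero invariant solution but does not assert that a nonzero stationary point exists.
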